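\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Timely-Throughput Gain of Prediction over Static Channels: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the use of demand forecasts in systems with hard deadlines, Chen and Huang quantified how much imperfect prediction improves the timely-throughput of a single-server multi-user system under an average resource constraint. Their main theorem concerns static channels with on/off transmission and no per-slot capacity limit. Its proof rests on strong duality for constrained Markov decision processes and on inductive solutions of Bellman equations. In this work, we give a short self-contained proof that needs neither. On a channel with success probability $\zeta$, every policy spends on average $1/\zeta$ transmissions per success. The expected payoff of a packet is therefore linear in two numbers, its probabilities of succeeding before and after it is due. One chain of inequalities then gives the optimal rule and the value function for zero, perfect and imperfect prediction together. Mixing two such rules meets the budget, and both bounds on the improvement follow exactly as originally stated. For a positive budget, we also recover the bounds of Chen and Huang for Markov channels.
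\end{abstract}

\section{Introduction}

In video streaming, remote control and many other services, a packet is useful only if it arrives before a deadline. The natural performance measure for such traffic is the \emph{timely-throughput}, the rate of packets delivered on time \cite{hbk}. When links are unreliable, a short deadline leaves room for few retransmissions, and packets are lost even if resource is plentiful.

Prediction offers a way around this limit. A server that anticipates a request can start transmitting before the request is made. However, a transmission spent on a false alarm is wasted, and under a resource budget it may displace a useful one. Chen and Huang \cite{ch} analyzed this trade-off. For static channels and on/off transmission, they found the optimal policy and bounded the resulting improvement from both sides. They summarize these bounds, their main result, by the scaling
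\begin{equation}\label{eq:scaling}
p\Big[C_1\frac{a-a_{\max}q}{p-q}\rho^{\tau}+C_2\Big(1-\frac1p\Big)\Big](1-\rho^{D}).
\end{equation}
Here $a$ and $a_{\max}$ are the mean and maximum numbers of arrivals per slot, $p$ and $q$ describe the predictor, $\rho$ is the failure probability of a transmission, $\tau$ is the deadline and $D$ is the prediction window size.

In this paper, we show that \emph{this theorem follows from counting transmissions}. Instead of deciding slot by slot whether to transmit, we ask only how likely a packet is to succeed before it is due, and how likely afterwards. These two probabilities determine both its expected reward and its expected cost, whatever the policy.

Predictive service has been studied from several angles. In \cite{tadrous}, look-ahead is shown to reduce the outage probability, and the effect of prediction errors is examined. The work \cite{huang} quantifies the delay reduction in controlled queues. The energy needed to serve an uncertain request over a fading channel is minimized in \cite{girgis}, and \cite{muppirisetty} studies service cost when both demand and channels are uncertain. These works have other objectives, and we know of no proof of the theorem considered here other than the original one.

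The works closest to ours are \cite{ch}, \cite{sk} and \cite{hbk}. The proof in \cite{ch} models the system as a constrained Markov decision process (MDP). It imports strong duality from Singh and Kumar \cite{sk}, who use a linear program over occupation measures \cite{altman}. It then sets up Bellman equations for perfect and for imperfect prediction, and verifies their solutions by induction, case by case. We replace these steps, but keep the packet-by-packet pricing of \cite{sk} and the final comparison of two dual minima in \cite{ch}. Our counting identity is a case of Wald's identity \cite{wald}. Hou, Borkar and Kumar \cite{hbk} use it to turn a throughput requirement into a workload, and the same idea motivates the relaxation in \cite{la}. Randomizing between two policies to meet one constraint is also classical \cite{br}. What we add is the observation that the identity, applied once on each side of the due time, solves the predictive problem.

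We make three contributions.

(i) For static channels and on/off transmission, we solve the single-packet problem with one chain of inequalities (Theorem~\ref{thm:packet}). This gives the policies and value functions of \cite[Theorems 1 and 3]{ch}.

(ii) In the same setting, we construct an optimal policy directly (Theorem~\ref{thm:system}) and deduce the main theorem \cite[Theorem 4]{ch}, including its perfect prediction case \cite[Theorem 2]{ch} (Theorem~\ref{thm:main}). No outside result is invoked.

(iii) As further consequences, we recover the dependence on prediction accuracy in the static setting \cite[Theorem 5]{ch} and, for a positive budget, the bounds for Markov channels \cite[Theorems 7--10]{ch}. The main proof does not use these.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:count} contains the counting argument. Section~\ref{sec:static} deduces the main theorem. Markov channels are treated in Section~\ref{sec:general}, an example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

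\section{System Model}\label{sec:model}

We use the static model of \cite{ch}, in which one server transmits to $N$ users in slotted time. We write $x^+=\max\{x,0\}$ and take $0^0=1$.

\subsection{The Traffic and Prediction Model}

For each user $n$, there are $a_{\max}$ possible packets due in each slot $t$. We call them \emph{candidates}. At the start of slot $t-D_n$, where $D_n\ge0$, the predictor labels each of them positive or negative. The expected number labelled positive is $\tilde a_n$. At the start of slot $t$, the server learns which candidates are \emph{real}. Given its label and everything that happened earlier, a positive candidate is real with probability $p_n$, and a negative one with probability $q_n<p_n$. The arrival rate $a_n$ of real packets thus satisfies
\begin{equation}\label{eq:rate}
a_n=\tilde a_np_n+(a_{\max}-\tilde a_n)q_n,
\qquad\text{i.e.,}\qquad
\tilde a_n=\frac{a_n-a_{\max}q_n}{p_n-q_n}.
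\end{equation}
Perfect prediction means $p_n=1$ and $q_n=0$ for all $n$. Zero prediction means $D_n=0$ for all $n$.

\subsection{The Service Model}

A real candidate due at $t$ may be transmitted in its $\tau_n\ge1$ \emph{regular} slots $t,\dots,t+\tau_n-1$. A positive candidate may be transmitted in its $D_n$ \emph{early} slots $t-D_n,\dots,t-1$. Negative candidates have no early slots. In each slot, the server may transmit any number of candidates, once each. A transmission costs one unit of resource. Given the past and the current decisions, it succeeds with probability $\zeta_n\in(0,1]$, and we put $\rho_n=1-\zeta_n$. After a success, the candidate is \emph{delivered} and is not sent again.

\subsection{System Objective}

A policy $\pi$ may randomize and may use the entire observed history. Let $R(T)$ be the total weight of the real candidates delivered in the first $T$ slots, where those of user $n$ have weight $\beta_n\ge0$. Let $E(T)$ be the resource spent in these slots. Define
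\[
\phi(\pi)=\liminf_{T\to\infty}\frac{\Ex R(T)}{T},
\qquad
E_{av}(\pi)=\limsup_{T\to\infty}\frac{\Ex E(T)}{T}.
\]
For a budget $B\ge0$, the optimal weighted timely-throughput is
\[
\phi_I^*=\sup\{\phi(\pi):E_{av}(\pi)\le B\}.
\]
We write $\phi_0^*$ for the same quantity under zero prediction. The improvement due to prediction is $\phi_I^*-\phi_0^*$.

\subsection{Model Discussion}

The conditional probabilities above are those built into the Bellman equations of \cite{ch}. As in the main theorem there, no per-slot capacity limit is imposed, and only positive candidates can be served early. The limits of the time averages are assumed to exist in \cite{ch}. We do not need this assumption, and the limits do exist for the optimal policy that we construct.

\section{Scheduling by Counting Transmissions}\label{sec:count}

For a price $\lambda\ge0$, define
\[
L(\pi,\lambda)=\phi(\pi)+\lambda\big(B-E_{av}(\pi)\big),
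\qquad
g_I(\lambda)=\sup_\pi L(\pi,\lambda),
\]
and let $g_0$ denote $g_I$ under zero prediction. A policy within the budget has $\phi(\pi)\le L(\pi,\lambda)$, so
\begin{equation}\label{eq:weak}
\phi_I^*\le g_I(\lambda)\qquad\text{for all }\lambda\ge0.
\end{equation}
The \emph{payoff} of a candidate is its reward, $\beta_n$ if it is real and delivered and $0$ otherwise, minus $\lambda$ for each of its transmissions. We drop the index $n$ when only one user is involved.

\subsection{The Cost of a Success}

Within a block of slots, to \emph{persist} means to transmit a candidate in every slot until it is delivered. To \emph{idle} means not to transmit it.

\begin{lemma}\label{lem:count}
Suppose an undelivered candidate may be transmitted in each of the next $r$ slots. For any policy and any past, let $y$ be the probability that it succeeds in these slots. Then its expected number of transmissions in them is $y/\zeta$, and $y\le1-\rho^r$. Persisting attains this bound. If $\zeta<1$, the bound is attained only by persisting almost surely.
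\end{lemma}

\begin{proof}
Let $f_s$ be the probability that the candidate is undelivered after $s$ slots, and let $u_s\le f_{s-1}$ be the probability that it is sent in the $s$th slot. Then $f_{s-1}-f_s=\zeta u_s$. Summing gives $y=\zeta\sum_su_s$. Also $f_s\ge\rho f_{s-1}$, so $1-y=f_r\ge\rho^r$. Equality holds if $u_s=f_{s-1}$ for all $s$, and for $\rho>0$ only then.
\end{proof}

\subsection{The Single-Packet Problem}

\begin{theorem}\label{thm:packet}
In the static model, consider an undelivered candidate that has $w$ early slots left, is real with probability $p$, and has $\tau$ regular slots if it is real. Put
\begin{equation}\label{eq:mWk}
m=\beta-\frac{\lambda}{\zeta},\qquad
W=(1-\rho^\tau)m^+,\qquad
k=p(\beta-W)-\frac{\lambda}{\zeta}.
\end{equation}
The largest expected payoff over all policies is
\begin{equation}\label{eq:V}
V(p,w,\tau)=pW+(1-\rho^w)k^+.
\end{equation}
It is attained by persisting in the early slots if $k>0$, persisting in the regular slots if $m>0$, and idling otherwise.
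\end{theorem}

\begin{proof}
Let $y$ and $z$ be the probabilities of a success in an early slot and in a regular slot. The candidate is real and delivered early with probability $py$. It is real and still undelivered when due with probability $p(1-y)$. By Lemma~\ref{lem:count}, applied to each block, its expected number of transmissions is $(y+z)/\zeta$, and
\[
0\le y\le1-\rho^w,\qquad 0\le z\le p(1-y)(1-\rho^\tau).
\]
Its expected payoff is therefore
\begin{equation}\label{eq:chain}
\Big(p\beta-\frac\lambda\zeta\Big)y+mz
\;\le\;\Big(p\beta-\frac\lambda\zeta\Big)y+p(1-y)W
\;=\;pW+ky
\;\le\;pW+(1-\rho^w)k^+.
\end{equation}
The stated rule gives equality in both places.
\end{proof}

The quantity $k$ is the net worth of an early success. Such a success secures $p\beta$, gives up the payoff $pW$ available by waiting, and costs $\lambda/\zeta$.

\subsection{The Optimal Weighted Timely-Throughput}

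Let $m_n,W_n,k_n$ be the quantities \eqref{eq:mWk} for user $n$, with $p=p_n$ and $\tau=\tau_n$. Call a policy \emph{all-or-nothing} if it fixes, for each user, whether to persist or idle in the early slots and whether to persist or idle in the regular slots. There are finitely many such policies.

\begin{theorem}\label{thm:system}
In the static model, for every $\lambda\ge0$,
\begin{equation}\label{eq:dual}
g_0(\lambda)=\lambda B+\sum_na_nW_n,\qquad
g_I(\lambda)=g_0(\lambda)+\Delta(\lambda),\qquad\text{where}\quad
\Delta(\lambda)=\sum_n\tilde a_n(1-\rho_n^{D_n})k_n^+.
\end{equation}
Moreover, $\phi_I^*=\min_{\lambda\ge0}g_I(\lambda)$ and $\phi_0^*=\min_{\lambda\ge0}g_0(\lambda)$. Each optimum is attained by mixing at most two all-or-nothing policies.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:packet} and \eqref{eq:rate}, the candidates due in one slot have total expected payoff at most
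\[
\sum_n\big[\tilde a_nV_n(p_n,D_n,\tau_n)+(a_{\max}-\tilde a_n)V_n(q_n,0,\tau_n)\big]
=\sum_na_nW_n+\Delta(\lambda),
\]
with equality for an all-or-nothing policy. Average this over $T$ slots. Only a bounded number of candidates straddle the ends of the horizon, so letting $T\to\infty$ gives \eqref{eq:dual}.

Thus $g_I$ is the maximum of the finitely many lines $L(\pi,\cdot)$ with $\pi$ all-or-nothing. Being nonnegative, it has a minimizer $\lambda^*\ge0$. Among the lines that attain the maximum at $\lambda^*$, one has slope $B-E_{av}(\pi_1)\ge0$, since otherwise $g_I$ would decrease to the right of $\lambda^*$. If $\lambda^*=0$, take $\pi=\pi_1$. If $\lambda^*>0$, one of these lines likewise has slope $B-E_{av}(\pi_2)\le0$. In that case, let each candidate independently follow $\pi_1$ with probability $\theta$ and $\pi_2$ otherwise. Both $\phi$ and $E_{av}$ are affine in $\theta$, so some $\theta$ gives a policy $\pi$ with $E_{av}(\pi)=B$.

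In either case $\pi$ is within the budget, and $\phi(\pi)=L(\pi,\lambda^*)=g_I(\lambda^*)$. By \eqref{eq:weak}, it is optimal. Taking all $D_n=0$ gives the claims about $\phi_0^*$.
\end{proof}

\section{The Static Scenario}\label{sec:static}

We now read off the results of \cite{ch}. The only algebra needed is the following. If $m>0$, then $\beta-W=\rho^\tau m+\lambda/\zeta$, and if $m\le0$, then $W=0$. Hence
\begin{equation}\label{eq:k}
k=p\rho^\tau m-(1-p)\frac\lambda\zeta\quad\text{if }m>0,
\qquad\qquad
k\le m\quad\text{if }m\le0.
\end{equation}

\subsection{The Optimal Scheduling Policy}

\begin{coro}[{\cite[Theorems 1 and 3]{ch}}]\label{cor:policy}
Consider the candidate of Theorem~\ref{thm:packet}.

(A) Let $\zeta\beta>\lambda$, and put $c=\lambda/[(\zeta\beta-\lambda)\rho^\tau+\lambda]$, reading $0/0$ as $1$. If $p>c$, it is optimal to persist in both blocks, and
\[
V(p,w,\tau)=p\,\frac{1-\rho^{\tau+w}}{\zeta}(\zeta\beta-\lambda)-(1-p)\frac{1-\rho^w}{\zeta}\lambda.
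\]
If $p\le c$, it is optimal to idle in the early slots and persist in the regular slots, and
\[
V(p,w,\tau)=p\,\frac{1-\rho^{\tau}}{\zeta}(\zeta\beta-\lambda).
\]

(B) Let $\zeta\beta\le\lambda$. Then it is optimal to idle throughout, and $V(p,w,\tau)=0$.

For $\zeta<1$, the optimal rule is almost surely unique, except possibly when $p=c$ or $\zeta\beta=\lambda$.
\end{coro}

\begin{proof}
Substitute \eqref{eq:k} into Theorem~\ref{thm:packet}, noting that $\zeta k=(p-c)[(\zeta\beta-\lambda)\rho^\tau+\lambda]$ in case (A). For $\zeta<1$ and away from the two ties, $m$ and $k$ are nonzero. Equality in \eqref{eq:chain} then forces each of $y$ and $z$ to one end of its range, and Lemma~\ref{lem:count} determines the rule.
\end{proof}

A packet known to be real, with $\tau$ slots left, is the case $p=1$, $w=0$. This covers unpredicted arrivals as well as perfect prediction.

\subsection{Throughput Improvement}

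The following is the main theorem.

\begin{theorem}[{\cite[Theorems 2 and 4]{ch}}]\label{thm:main}
In the static model, let $\lambda_0^*$ and $\lambda_I^*$ be any minimizers of $g_0$ and $g_I$ over $\lambda\ge0$. Then
\begin{equation}\label{eq:main}
\Delta(\lambda_I^*)\;\le\;\phi_I^*-\phi_0^*\;\le\;\Delta(\lambda_0^*),
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta(\lambda)=\sum_{n:\,\zeta_n\beta_n>\lambda}
\frac{a_n-a_{\max}q_n}{p_n-q_n}\,(1-\rho_n^{D_n})
\Big[p_n\rho_n^{\tau_n}\Big(\beta_n-\frac{\lambda}{\zeta_n}\Big)-(1-p_n)\frac{\lambda}{\zeta_n}\Big]^+.
\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{eq:Delta} is \eqref{eq:dual} with \eqref{eq:rate} and \eqref{eq:k} inserted. By Theorem~\ref{thm:system},
\[
\phi_0^*+\Delta(\lambda_I^*)\le g_0(\lambda_I^*)+\Delta(\lambda_I^*)=\phi_I^*
\le g_0(\lambda_0^*)+\Delta(\lambda_0^*)=\phi_0^*+\Delta(\lambda_0^*).\qedhere
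\]
\end{proof}

\begin{remark}
These are exactly the bounds of \cite{ch}. With $v_n(\lambda)=V_n(p_n,D_n,\tau_n)$, the summand in \cite[Theorem 4]{ch} for a user with $\zeta_n\beta_n>\lambda$ is
\[
\tilde a_nv_n(\lambda)-\frac{(a_np_n-a_{\max}p_nq_n)(1-\rho_n^{\tau_n})}{(p_n-q_n)\zeta_n}(\zeta_n\beta_n-\lambda)
=\tilde a_n\big(v_n(\lambda)-p_nW_n\big)
=\tilde a_n(1-\rho_n^{D_n})k_n^+.
\]
For $p_n=1$ and $q_n=0$, it becomes $(a_n/\zeta_n)(\rho_n^{\tau_n}-\rho_n^{\tau_n+D_n})(\zeta_n\beta_n-\lambda)$, the summand in \cite[Theorem 2]{ch}.
\end{remark}

\begin{remark}
Every nonzero term of \eqref{eq:Delta} equals \eqref{eq:scaling} with $C_1=\beta_n-\lambda/\zeta_n>0$ and $C_2=\tilde a_n\lambda/\zeta_n\ge0$. This is the scaling that \cite[Remark 3]{ch} reads from the bounds. Since $\Delta$ is continuous, the improvement even equals $\Delta(\lambda)$ for some $\lambda$ between $\lambda_0^*$ and $\lambda_I^*$. The coefficients depend on the price and cannot be taken as absolute constants. For instance, for one perfectly predicted user with $B\le a(1-\rho^\tau)/\zeta$, the price $\zeta\beta$ minimizes $g_0$, so the improvement is zero.
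\end{remark}

\subsection{Influence of Prediction Accuracy}

\begin{coro}[{\cite[Theorem 5]{ch}}]
In the static model, fix the rates $a_n$ and let $p_n>q_n$ vary subject to $q_n\le a_n/a_{\max}\le p_n$. Then $\phi_I^*$ is non-increasing in each $q_n$. If $q_n=0$, it is non-decreasing in $p_n$.
\end{coro}

\begin{proof}
It suffices to check both claims for $\Delta(\lambda)$ at each fixed $\lambda$, because $g_0$ involves neither $p_n$ nor $q_n$. The parameter $q_n$ enters only through $\tilde a_n=a_{\max}-(a_{\max}p_n-a_n)/(p_n-q_n)$, which is non-increasing in $q_n$. If $q_n=0$, then $\tilde a_nk_n^+=a_n[\beta_n-W_n-\lambda/(p_n\zeta_n)]^+$, which is non-decreasing in $p_n$.
\end{proof}

\section{The General Scenario}\label{sec:general}

Now let the channel of each user follow a finite Markov chain. The chain is observed by the server and is independent of the candidates and unaffected by the server's actions. A transmission uses a resource level $e$ from a bounded set $\mathcal E\subset[0,\infty)$ that contains $0$ and a positive level. In state $i$ it succeeds with probability $\zeta(i,e)$, which is zero exactly when $e=0$. The payoff is charged $\lambda e$ for it.

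The cost of a success is no longer constant, so we obtain bounds rather than a formula. Let $\underline\zeta(e)=\min_i\zeta(i,e)$ and $\overline\zeta(e)=\max_i\zeta(i,e)$. Let $V^l(p,w,\tau)$ be the supremum, over positive $e\in\mathcal E$, of \eqref{eq:V} computed with $(\underline\zeta(e),\lambda e)$ in place of $(\zeta,\lambda)$. With $h(b)=\sup_{e\in\mathcal E}\{\overline\zeta(e)b-\lambda e\}$, put
\begin{equation}\label{eq:Vu}
V^u(p,w,\tau)=\min\Big\{p\beta,\;
p\sum_{s=0}^{\tau-1}h\big(\beta-V^l(1,0,s)\big)+\sum_{s=0}^{w-1}h\big(p\beta-V^l(p,s,\tau)\big)\Big\}.
\end{equation}
For $\star\in\{l,u\}$, define
\[
g_I^\star(\lambda)=\lambda B+\sum_n\big[\tilde a_nV_n^\star(p_n,D_n,\tau_n)+(a_{\max}-\tilde a_n)V_n^\star(q_n,0,\tau_n)\big],
\]
and let $g_0^\star$ be the same function with all $D_n=0$.

\begin{theorem}\label{thm:general}
In the Markov model, the optimal expected payoff of a candidate with parameters $(p,w,\tau)$ lies between $V^l(p,w,\tau)$ and $V^u(p,w,\tau)$ in every channel state. If $B>0$, then $\inf g_I^l\le\phi_I^*\le\inf g_I^u$, where the infima are over $\lambda\ge0$. Consequently,
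\begin{equation}\label{eq:general}
\inf g_I^l-\inf g_0^u\;\le\;\phi_I^*-\phi_0^*\;\le\;\inf g_I^u-\inf g_0^l.
\end{equation}
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:general}.
\end{proof}

The first claim is \cite[Theorems 7 and 9]{ch} in our notation. To obtain \cite[Theorems 8 and 10]{ch} from \eqref{eq:general}, bound $\inf g_0^u$ by its value at a minimizer of $g_I^l$, and $\inf g_I^u$ by its value at a minimizer of $g_0^l$.

\section{A Numerical Example}\label{sec:example}

Take the static model with one user and
\[
\beta=\tau=D=a_{\max}=1,\qquad a=\zeta=\tfrac12,\qquad p=\tfrac34,\qquad q=\tfrac14,\qquad B=\tfrac58.
\]
Then $\tilde a=\frac12$, and Theorem~\ref{thm:system} gives
\[
g_0(\lambda)=\tfrac58\lambda+\big(\tfrac14-\tfrac12\lambda\big)^+,
\qquad
\Delta(\lambda)=\big(\tfrac3{32}-\tfrac5{16}\lambda\big)^+.
\]
Serving every real packet when it is due yields throughput $\frac14$ at cost $\frac12$. Also serving every positive candidate early adds throughput $\frac3{32}$ at an extra cost of $\frac5{16}$. The optimal mixture serves a positive candidate early with probability $\frac25$, which exhausts the budget and gains $\frac3{80}$. The minimizers are $\lambda_0^*=0$ and $\lambda_I^*=\frac3{10}$, so \eqref{eq:main} reads $0\le\frac3{80}\le\frac3{32}$.

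\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the theorem of Chen and Huang on the timely-throughput gain of prediction over static channels with on/off transmission. Because every success has the same expected cost, the single-packet problem reduces to the chain \eqref{eq:chain}, and the budget is met by mixing two policies. The resulting formula also gives a short route to their bounds for Markov channels. We have not revisited their separate results on the monotonicity of resource levels and on hard capacity constraints.

\appendices
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The lower bound follows from Theorem~\ref{thm:packet} by coupling. The upper bound uses the one-slot estimate of \cite{ch}, written once for both kinds of slot.

\begin{proof}
\emph{Lower bound.} Fix a level $e>0$. Take the rule of Theorem~\ref{thm:packet} for the parameters $(\underline\zeta(e),\lambda e)$, and run it at level $e$ on both the true channel and a static channel with success probability $\underline\zeta(e)$. Couple the two runs by independent uniform variables $\xi_t$ on $[0,1]$, so that a transmission in slot $t$ succeeds when $\xi_t$ is at most its success probability. Whenever the static run delivers the candidate, the true run does so no later. The true run therefore earns no less and spends no more. Taking the supremum over $e$ gives the bound $V^l$, whatever the past.

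\emph{Upper bound.} The expected payoff is at most the expected reward, hence at most $p\beta$. For the other term in \eqref{eq:Vu}, consider an undelivered candidate in one slot. A success now is worth $b$ in expectation, where $b=\beta$ in a regular slot and $b=p\beta$ in an early slot. Suppose that, if the candidate remains undelivered, its expected payoff from the next slot on is at most $U$ for every policy and past. Let $\ell$ be the lower bound just proved for that remaining problem, so that $\ell\le U$ and $\ell\le b$. Using level $e$ in state $i$ then yields at most
\[
-\lambda e+\zeta(i,e)b+\big(1-\zeta(i,e)\big)U
\;\le\;U+\zeta(i,e)(b-\ell)-\lambda e
\;\le\;U+h(b-\ell).
\]
Start from $U=0$ at the deadline. Going backwards through the regular slots adds the terms $h(\beta-V^l(1,0,s))$ for $0\le s<\tau$. Just before it is revealed whether the candidate is real, the bound is $p$ times their sum. The early slots then add the terms $h(p\beta-V^l(p,s,\tau))$ for $0\le s<w$. This gives \eqref{eq:Vu}.

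\emph{Throughput.} Summing over candidates as in Theorem~\ref{thm:system} gives $g_I^l\le g_I\le g_I^u$. In view of \eqref{eq:weak}, it remains to find a price with $g_I(\lambda)\le\phi_I^*$. Let $F(x)$ be the optimal weighted timely-throughput at budget $x\ge0$. The function $F$ is finite and non-decreasing. It is also concave, since one may toss a coin at time $0$ to choose between two policies. At $B>0$ it therefore has a supporting line of some slope $\lambda\ge0$, and every policy satisfies
\[
\phi(\pi)\le F\big(E_{av}(\pi)\big)\le F(B)+\lambda\big(E_{av}(\pi)-B\big).
\]
This says that $g_I(\lambda)\le F(B)=\phi_I^*$. Hence $\phi_I^*=\min g_I$ lies between $\inf g_I^l$ and $\inf g_I^u$. Subtracting the corresponding bounds for zero prediction gives \eqref{eq:general}.
\end{proof}

\end{document}
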